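# A Short Proof of the Threshold Comparison Theorem for Imitative Strategic Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

When unqualified individuals can pay to imitate qualified ones, a decision maker's utility may have several local maxima as a function of its acceptance threshold. The central theorem of Zhang, Khalili, Jin, Naghizadeh and Liu (2022) locates all the extreme points and compares the best one with the threshold that ignores manipulation. Its proof has six cases and needs a separate argument to select the global maximum. We prove the whole theorem from one tangent-line inequality and the intermediate value theorem, treating majority-qualified and majority-unqualified groups together. We then derive the conditions under which fairness constraints encourage or discourage manipulation.

## 1. Introduction

People who are screened by a published rule have a reason to game it. A decision maker that foresees this will choose a different rule, and the change affects both the fairness of its decisions and the amount of gaming. Zhang et al. (2022) study these effects in a Stackelberg game where an unqualified individual can buy a draw from the feature distribution of the qualified.

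Their results on fairness and incentives rest on their Theorem 5.3, which we take as the main theorem. It says that foresight raises the threshold of a majority-unqualified group and lowers that of a majority-qualified group. It also says where the other extreme points of the utility can lie.

The original proof intersects the likelihood ratio with a quotient that may have poles. It follows the branches of that quotient through three regimes of the qualification rate, each split in two. It then compares thresholds of equal manipulation benefit to decide which intersection is optimal. Our contributions are the following.

1. We show that a stationary threshold is the unique global optimum as soon as the marginal loss from manipulation there is below the weight on true positives (Lemma 5.2). This one inequality replaces both the counting of intersections and the comparison of local optima.
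2. We deduce the full theorem (Thm. 5.3) from a single equation that has no poles and has the same form for majority-qualified and majority-unqualified groups. An exact example shows that the additional extreme points occur (Example 5.5).
3. We derive the results on fairness interventions as (dis)incentives (Sec. 6).

The proof of the main theorem is Appendix A.1. It uses only the elementary facts derived in Sections 4 and 5.

## 2. Related Work

Strategic classification as a Stackelberg game was studied by Hardt et al. (2016a). The imitation model, its first-order condition, and the theorems reproved here are due to Zhang et al. (2022). To our knowledge, theirs is the only earlier proof. Xie et al. (2024) and Alhanouti & Naghizadeh (2025) compare strategic and non-strategic thresholds in different models, where individuals can also improve.

Another line of work lets the true label respond to the gap between true and false positive rates. Jung et al. (2020) consider a designer who maximizes compliance. Penn (2025) and Penn & Patty (2026) determine the shape of optimal rules for more general objectives, and the latter also allow cheating. Our question is instead where the thresholds lie.

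The idea behind Lemma 5.2 comes from non-strategic classification. For many nonlinear functions of the confusion matrix, the optimal classifier is a cost-sensitive rule whose weights depend on the optimum itself (Koyejo et al., 2014; Narasimhan et al., 2015; Yan et al., 2018). Once the weights are fixed, optimality is the argument of Neyman & Pearson (1933). In the present model both weights can be negative, and we show that their sign separates the optimum from every other stationary point. In Sec. 6 we parametrize fair policies by a common rate, as in Liu et al. (2018). None of the results cited here is assumed in our proofs.

## 3. Problem Formulation

We use the model of Zhang et al. (2022). Groups $\mathcal G_a,\mathcal G_b$ have positive population shares $n_a,n_b$. We omit the group index when only one group is involved.

A fraction $\alpha\in(0,1)$ of a group is qualified. Features lie in an open interval $I\subseteq\mathbb R$. They have density $f_1$ and CDF $F_1$ for the qualified, and $f_0,F_0$ for the unqualified. The decision maker announces a threshold $\theta$ and accepts features $x\ge\theta$. The two ends of $I$ represent accepting everyone and accepting no one.

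**Best response.** An unqualified individual may pay a privately known cost $C\ge0$ to draw a feature from $f_1$ instead of $f_0$. The cost has a density, and its CDF is $F_C$. Acceptance is worth $1$, so the *manipulation benefit* and the *manipulation probability* are
$$\Delta(\theta)=F_0(\theta)-F_1(\theta),\qquad p(\theta)=F_C(\Delta(\theta)).$$

**Utilities.** Accepting a qualified individual earns $u_+>0$, and accepting an unqualified one costs $u_->0$. Put
$$A=u_+\alpha,\qquad B=u_-(1-\alpha),\qquad \Psi(z)=BzF_C(z).$$
Each manipulator's chance of acceptance rises by $\Delta$. The utilities without and with manipulation are therefore
$$\widehat U=A(1-F_1)-B(1-F_0),\qquad U=\widehat U-\Psi(\Delta).\tag{1}$$
Let $\delta_u=u_-/(u_-+u_+)$. The group is *majority-unqualified* if $\alpha<\delta_u$, that is, $A<B$. It is *majority-qualified* if $\alpha>\delta_u$.

**Fairness.** A constraint $\mathcal C$ requires $G_a(\theta_a)=G_b(\theta_b)$. For equal opportunity (Hardt et al., 2016b), $G=F_1$. For demographic parity, $G=\alpha F_1+(1-\alpha)F_0$.

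## 4. Non-strategic and strategic policies

**Assumption 4.1.** The densities $f_0,f_1$ are positive and continuous on $I$, and $L=f_1/f_0$ is strictly increasing.

Both densities integrate to $1$, so $L(x^*)=1$ at a unique point $x^*$. Since $\Delta'=f_0(1-L)$, the benefit rises strictly from $0$ to $\overline\Delta=\Delta(x^*)$ and then falls strictly to $0$.

**Non-strategic policy.** We have $\widehat U'=f_0(B-AL)$. Hence $\widehat U$ has a unique maximizer $\widehat\theta$, which satisfies $L(\widehat\theta)=B/A$ unless it is an end of $I$.

**Strategic policy.** We write $\theta^{\rm UN}$ for a maximizer of $U$. If $p(\widehat\theta)=0$, then for every $t\ne\widehat\theta$,
$$U(t)\le\widehat U(t)<\widehat U(\widehat\theta)=U(\widehat\theta),$$
so $\theta^{\rm UN}=\widehat\theta$. Any strict comparison of the two policies thus presupposes $p(\widehat\theta)>0$. In that case $\Delta(\widehat\theta)>0$, so $\widehat\theta\in I$.

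## 5. Impact of anticipating manipulation

**Assumption 5.1.** The derivative $\Psi'$ is finite and non-decreasing on $[0,\overline\Delta]$.

Assumptions 4.1 and 5.1 are those of Zhang et al. (2022) and hold from now on. Write $m(\theta)=\Psi'(\Delta(\theta))$ for the *marginal loss* from manipulation. Differentiating (1) gives
$$U'=f_0\,\big[(B-m)-(A-m)L\big].\tag{2}$$

A monotone derivative is continuous, and $\Psi'(0)=\lim_{z\downarrow0}BF_C(z)=0$. So $m$ is continuous, non-decreasing up to $x^*$, non-increasing afterwards, and tends to $0$ at both ends of $I$. Also $m>0$ wherever $p>0$, because convexity gives $\Psi'(z)\ge\Psi(z)/z$.

Let $\nu=\max\{A,B\}$ and $\mathcal Z=\{\theta:m(\theta)=\nu\}$. If $\mathcal Z$ is empty, then $m<\nu$ everywhere. Otherwise the shape of $m$ gives
$$\{m\ge\nu\}=[\underline z,\overline z]\ni x^*,\qquad\text{where }\underline z=\min\mathcal Z,\quad\overline z=\max\mathcal Z.\tag{3}$$

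**Impact on the optimal policy.** By (2), manipulation acts locally by subtracting $m$ from both weights $A$ and $B$. When the reduced weights are positive, this local information decides the global problem.

**Lemma 5.2.** *If $U'(\theta)=0$ and $m(\theta)<A$, then $\theta$ is the unique global maximizer of $U$.*

**Theorem 5.3** (Zhang et al., 2022, Thm. 5.3)**.**

1. *Let $\alpha=\delta_u$. Then $\widehat\theta=x^*$. The set of maximizers of $U$ is $\{x^*\}$ if $|\mathcal Z|\le1$, and is $\mathcal Z$ otherwise.*
2. *Let $\alpha<\delta_u$ (resp. $\alpha>\delta_u$) and $p(\widehat\theta)>0$. Then $U$ has a unique maximizer, and*
$$\theta^{\rm UN}>\widehat\theta>x^*\qquad(\text{resp. }\theta^{\rm UN}<\widehat\theta<x^*).$$
*If $|\mathcal Z|\le1$, then $U$ has no other stationary point. If $|\mathcal Z|\ge2$, then $\theta^{\rm UN}>\overline z$ (resp. $\theta^{\rm UN}<\underline z$), and every other stationary point lies in $(\underline z,x^*)$ (resp. $(x^*,\overline z)$).*

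Every extreme point in $I$ is stationary, so part 2 locates all of them. It also shows that foresight moves the threshold away from $x^*$, which lowers the manipulation benefit.

*Remark* 5.4. The statement differs from the printed one in three ways.

- The condition $p(\widehat\theta)>0$ is implicit there. By Sec. 4, the strict comparison is false without it.
- The last sentence of the printed theorem has $\widehat\theta$ where its own proof has $\theta^{\rm UN}$. The hats are misprints. By (2), $\widehat\theta$ is not stationary for $U$, and the example below has $\widehat\theta<\overline z$.
- The original takes $|\mathcal Z|\le2$. We also allow $m$ to be constant at level $\nu$ on an interval.

**Example 5.5** (Additional extreme points)**.** Take $I=(-1,1)$, $f_1=(1+x)/2$ and $f_0=(1-x)/2$. Let $u_+=u_-=36$ and $\alpha=5/12$, and let $C$ be uniform on $[0,21/32]$. Then $A=15$, $B=21$, $\Delta=(1-\theta^2)/2$ and $m=32(1-\theta^2)$, so
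$$U'(\theta)=(2\theta+1)(4\theta+1)(3-4\theta).$$
Here $x^*=0$, $\widehat\theta=1/6$, $\overline z=-\underline z=\sqrt{11/32}\approx0.586$ and $\theta^{\rm UN}=3/4$. There is a further local maximum at $-1/2$ and a local minimum at $-1/4$, both in $(\underline z,x^*)$.

**Impact on fairness.** Write $-i$ for the group other than $i$. Suppose part 2 applies to both groups and $\alpha_i>\delta_u>\alpha_{-i}$. Foresight lowers $\theta_i$ and raises $\theta_{-i}$, so it increases $G_{-i}(\theta_{-i})-G_i(\theta_i)$. An existing disadvantage of $\mathcal G_{-i}$ therefore grows. This is Thm. 5.4 of Zhang et al. (2022), with their deduction.

## 6. Impact of fairness constraints on incentives

In this section we use the non-degeneracy conventions under which Zhang et al. (2022) make strict comparisons. For each group, $\alpha_s\ne\delta_u$, the threshold $\widehat\theta_s$ is interior, and $F_{C_s}$ is strictly increasing on $[0,\overline\Delta_s]$. Also $|\mathcal Z_s|\le2$ for every qualification rate, including $\delta_u$.

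Put $V_s=U_s\circ G_s^{-1}$ on $[0,1]$. A strategic fair policy corresponds to a maximizer $q^{\mathcal C}$ of $n_aV_a+n_bV_b$. Let
$$q_s=G_s(\theta_s^{\rm UN}),\qquad q_s^*=G_s(x_s^*),$$
and let $r_s$ be the quantile on the other side of $q_s^*$ with the same manipulation benefit as $q_s$. By Thm. 5.3, $q_s<q_s^*<r_s$ for a majority-qualified group. The order is reversed for a majority-unqualified group.

The constraint *incentivizes* $\mathcal G_s$, meaning that it raises $p_s$, exactly when $q^{\mathcal C}$ lies strictly between $q_s$ and $r_s$. It *disincentivizes* $\mathcal G_s$ exactly when $q^{\mathcal C}$ lies outside the closed interval between them.

**Theorem 6.1** (cf. Zhang et al., 2022, Thm. 6.2)**.** *The constraint can move both thresholds strictly in the same direction. When it does, at least one group is incentivized. If moreover $\alpha_i>\delta_u>\alpha_{-i}$, then one group is incentivized and the other is disincentivized.*

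When both qualification rates are on the same side of $\delta_u$, the original wording omits the tie in which the second group's manipulation probability is unchanged. We do not exclude that tie.

**Theorem 6.2** (cf. Zhang et al., 2022, Thms. 6.3 and 6.4)**.** *Suppose each $U_s$ has a single stationary point. If $q_a\ne q_b$, then $q^{\mathcal C}$ lies strictly between them. Moreover, let $\alpha_i$ and $n_i$ vary subject to these hypotheses, with $n_{-i}=1-n_i$ and all else fixed.*

1. *Let $\alpha_i>\delta_u>\alpha_{-i}$. For $(\alpha_i,n_i)$ close enough to $(1,1)$, $\mathcal G_i$ is incentivized and $\mathcal G_{-i}$ is disincentivized.*
2. *Let $\alpha_a,\alpha_b>\delta_u$ (resp. $<\delta_u$). For $\alpha_i$ close enough to $1$ (resp. $0$), the same conclusion holds for every $n_i$.*
3. *Let $\alpha_a,\alpha_b>\delta_u$ and $r_{-i}<q_i^*$ (resp. $\alpha_a,\alpha_b<\delta_u$ and $r_{-i}>q_i^*$). For $(\alpha_i,n_i)$ close enough to $(\delta_u,1)$, both groups are disincentivized.*

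## 7. Discussion

*Scope.* The simplification we claim is the proof of Thm. 5.3. The deductions in Sec. 6 follow the original outline, written in a common coordinate. We do not revisit Thms. 5.5 and 6.1 of Zhang et al. (2022).

*Beyond threshold policies.* The proof of Lemma 5.2 also applies to a randomized rule $\pi:I\to[0,1]$. Its manipulation benefit is $\int\pi(f_1-f_0)\le\overline\Delta$, and $\Psi$ remains convex when extended by zero to negative arguments. For $\theta$ as in the lemma, the tangent line gives
$$U(\pi)-U(\theta)\le(A-m(\theta))\int_I\big(\pi(x)-\mathbf 1_{x\ge\theta}\big)\big(L(x)-L(\theta)\big)f_0(x)\,dx\le0.$$
So the threshold in part 2 of Thm. 5.3 is optimal among all policies.

# Appendix

## A. Proofs

### A.1. Proofs for Section 5

**Proof of Lemma 5.2.** Put $\mu=m(\theta)$. By (2), $B-\mu=(A-\mu)L(\theta)$. The convex function $\Psi$ lies above its tangent at $\Delta(\theta)$, so for $t\ne\theta$,
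$$
\begin{aligned}
U(t)-U(\theta)&\le\widehat U(t)-\widehat U(\theta)-\mu\big(\Delta(t)-\Delta(\theta)\big)\\
&=(A-\mu)\int_\theta^t\big(L(\theta)-L(x)\big)f_0(x)\,dx<0.
\end{aligned}
$$
The last inequality holds on either side of $\theta$ because $L$ is strictly increasing. □

**Proof of Theorem 5.3.**

*Part 1.* Here $A=B=\nu$, so $\widehat\theta=x^*$ and $U=h(\Delta)$ for the concave function $h(z)=\nu z-\Psi(z)$. If $\mathcal Z$ is empty, then $h'>0$ and $x^*$ is the only maximizer of $U$. Otherwise $h$ is maximal exactly where $h'=0$, so $U$ is maximal exactly on $\mathcal Z$. If $|\mathcal Z|=1$, then $\mathcal Z=\{x^*\}$ by (3).

*Part 2.* Since $L(\widehat\theta)=B/A$, the point $\widehat\theta$ is on the stated side of $x^*$. Rescale the likelihood ratio to
$$\rho=\frac{L-1}{B/A-1}.$$
This function is strictly monotone, with $\rho(x^*)=0$ and $\rho(\widehat\theta)=1$. By (2), the stationary points of $U$ are the solutions of
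$$(A-m)\,\rho=A.\tag{4}$$

At $\widehat\theta$ the left side is less than $A$, because $m(\widehat\theta)>0$. Move from $\widehat\theta$ away from $x^*$ towards the end of $I$. Then $\rho$ increases strictly from $1$ and $m\to0$, so the left side eventually exceeds $A$. Hence (4) has a solution strictly beyond $\widehat\theta$.

At any solution, the three numbers $\rho$, $A-m$ and $B-m=(A-m)L$ are nonzero and have the same sign.

- If they are positive, Lemma 5.2 says that the solution is the unique maximizer $\theta^{\rm UN}$. So the solution just found is the only one of this kind. It has $m<\nu$, so by (3) it lies outside $[\underline z,\overline z]$ whenever $\mathcal Z\ne\emptyset$. As that interval contains $x^*$, it lies on the stated side.
- If they are negative, the solution is on the opposite side of $x^*$ from $\widehat\theta$ and has $m>\nu$. By (3) it lies in $(\underline z,\overline z)$, which requires $|\mathcal Z|\ge2$. □

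### A.2. Proofs for Section 6

We use a standard fact: if continuous functions on a compact interval converge uniformly to a function with a unique maximizer, then their maximizers converge to that point.

*Claim* A.1. In part 2 of Thm. 5.3, if $\theta\in I$ and $m(\theta)\le A$, then $U'(\theta)$ has the sign of $\theta^{\rm UN}-\theta$.

*Proof.* By (2), $U'=f_0\,(B/A-1)\,[A-(A-m)\rho]$. The bracket is positive where $\rho\le0$ and $m\le A$. As $\rho$ increases from $0$, the bracket starts positive, vanishes only at $\theta^{\rm UN}$, and ends negative. So it has the sign of $\rho(\theta^{\rm UN})-\rho(\theta)$, which is that of $(B-A)(\theta^{\rm UN}-\theta)$. □

**Proof of Theorem 6.1.** Suppose both thresholds rise. By Claim A.1, both $V_s'$ are negative near $1$, so $q^{\mathcal C}<1$. The first-order condition gives $V_s'(q^{\mathcal C})\ge0$ for some $s$. By the claim again, that group's fair threshold has $m_s>A_s>m_s(\theta_s^{\rm UN})$. Its manipulation benefit has therefore increased, and it is incentivized.

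A majority-unqualified group whose threshold rises moves away from $x^*$ and is disincentivized. If both thresholds fall, the same argument applies with directions reversed, and a majority-qualified group is disincentivized.

For an instance, let $\mathcal G_b$ be the group of Example 5.5. Give $\mathcal G_a$ the same feature densities, $\alpha_a=10/19$, and a cost uniform on $[0,1]$. Then
$$U_a'(\theta)=-\tfrac{18}{19}(1+\theta+18\theta^3),\qquad\theta_a^{\rm UN}=-\tfrac13.$$
Equal opportunity imposes a common threshold $\theta^{\mathcal C}$, which tends to $-1/3$ as $n_a\to1$. Since $U_b'(-1/3)<0$, the first-order condition gives $U_a'(\theta^{\mathcal C})>0$ for $n_a$ near $1$. Thus $\theta^{\mathcal C}<-1/3<3/4$, and both thresholds fall. □

**Proof of Theorem 6.2.** Each $V_s'(q)$ has the sign of $q_s-q$. If $q_a\ne q_b$, the fair objective has positive derivative on $(0,\min_s q_s]$ and negative derivative on $[\max_s q_s,1)$. This proves the first assertion.

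As $\alpha_i\to1$, we have $L_i(\widehat\theta_i)\to0$, so $\widehat\theta_i$ tends to the left end of the support. By Thm. 5.3, so does $\theta_i^{\rm UN}$. Hence $(q_i,r_i)\to(0,1)$. Likewise $(q_i,r_i)\to(1,0)$ as $\alpha_i\to0$.

*Part 1.* As $(\alpha_i,n_i)\to(1,1)$, the fair objective converges uniformly to $u_+(1-q)$, so $q^{\mathcal C}\to0$. The conclusion follows because eventually
$$q_i<q^{\mathcal C}<r_{-i}<q_{-i}<r_i.$$

*Part 2.* In the majority-qualified case, eventually
$$q_i<q^{\mathcal C}<q_{-i}<r_{-i}<r_i.$$
In the other case all the inequalities are reversed.

*Part 3.* Consider group $i$ at the limiting rate $\alpha_i=\delta_u$, where $U'=f_0(\nu-m)(1-L)$. If $m(x^*)>\nu$, then $U'$ is negative at a point left of $x^*$ and positive at a point right of it. These signs persist for nearby $\alpha_i$, so no such rate satisfies the hypotheses and there is nothing to prove.

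Otherwise $m\le\nu$, and (3) with $|\mathcal Z|\le2$ gives $|\mathcal Z|\le1$. By Thm. 5.3, $x_i^*$ is then the unique maximizer at the limiting rate. Let $\bar q$ be its quantile at that rate. Since $V_i$ is jointly continuous in $(\alpha_i,q)$, both $q_i$ and $q^{\mathcal C}$ tend to $\bar q$ as $(\alpha_i,n_i)\to(\delta_u,1)$.

The CDF $G_i$ is non-increasing in $\alpha_i$. In the majority-qualified case the hypothesis therefore gives $\bar q\ge q_i^*>r_{-i}$, and eventually
$$q_{-i}<r_{-i}<q^{\mathcal C}<q_i<r_i.$$
Both groups are disincentivized. In the majority-unqualified case all these inequalities are reversed. □
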